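# The Price of Learning While Controlling: A Transient Law for Multivariable Autoregressive Plants with Gaussian Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the transient must be when an autoregressive plant is learned and controlled at the same time. The plant starts from rest and has $m$ channels, order $N$, identity input gain, additive noise and unknown coefficients of size $k\ge1$. Recorded data reveal the first $h$ coefficients. The regime is $N\to\infty$, $m=N^{o(1)}$ and $h+1=N^{a+o(1)}$, with $0\le a<1$. For Gaussian coefficients and noise, every causal controller, randomized or not, suffers with probability tending to one a peak of at least
$$(kN^{1/8})^{(1-a-o(1))\,m\log N/\log\log N}.$$
An explicit deterministic controller keeps the peak below
$$(kN^{12})^{(1-a+o(1))\,m\log N/\log\log N}$$
for all coefficients bounded by $k$ and all noise bounded by one. The logarithm of the optimal peak in the Gaussian model is thereby found up to a constant factor. When $\log k/\log N\to\infty$, it is found with its exact leading constant, and a typical plant is as hard as the worst one.

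## 1. Introduction

Adaptive predictive control must regulate a plant with a model that is still being learned. Concurrent learning [6] eases this task with recorded data. Anubi [1] proposed to optimize the input and the model together, so that no separate learning phase is needed, under the assumption that an exciting record is available beforehand. Without such a record, the recent guarantees of Köhler [13] require either open-loop stability or small uncertainty. For an unstable plant with large uncertainty, a basic question remains: what is the smallest transient that any combination of learning and control can achieve?

With a prior on the parameters, this is Feldbaum's dual control problem [7]. It is studied here for the autoregressive plant of the self-tuning regulator [2], whose asymptotic behavior is well understood [9].

Much less is known about the transient. Sharp or nearly sharp worst-case results exist for scalar and other special problems [11, 14, 15]. Chen and Hazan [5] proved a lower bound $2^{\Omega(m)}$ against randomized controllers, using a Gaussian plant of order one. Their general upper bound is exponential in the state dimension, which here is $mN$; see also [4]. Smaller upper bounds are available when there are few unstable modes [18]. The exponential lower bounds of [17] rely on poorly controllable plants, whereas the plants below have deadbeat controllers of moderate cost once their coefficients are known.

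In this paper, the dependence on $N$ is shown to be neither polynomial nor exponential. In the regime stated in the abstract, the signal gains a factor of roughly $k^m$, up to a factor $N^{O(m)}$, each time the elapsed time is multiplied by about $\log N$. The lower bound uses no adversary. The plant is drawn once, the noise is white, and the controller may know the prior and probe in any way.

The Gaussian conditioning in Lemma 1 is standard [3] and was used for lower bounds in [5, 8]. The coordinates in Lemma 2 are a form of the reflection coefficients of lattice filtering [12]. The main new step is the volume estimate of Lemma 3, which produces the exponent $m$. The controller uses geometrically growing probes, as in [5]. Its new feature is a running factorization of the output into a scalar polynomial and a vector polynomial, loosely analogous to Heymann's reduction to one input [10].

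Section 2 fixes notation, and Section 3 formulates the problem. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 combines them and gives examples, and Section 7 concludes.

## 2. Notation

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $e_0,\dots,e_{m-1}$ is the standard basis of $\mathbb R^m$. Logarithms are natural, and $\ell=\log N$. The volume of the unit ball in $\mathbb R^n$ is $V_n\le(2\pi e/n)^{n/2}$.

A sequence is identified with the formal series $f=\sum_{t\ge0}f_t\zeta^t$. Its truncation to degrees at most $t$ is $[f]_t$, with $[f]_{-1}=0$. The *order* of $f$ is the lowest degree present. Two norms are used:
$$\|f\|_t^2=\sum_{s\le t}|f_s|^2,\qquad |f|_1=\sum_s|f_s|.$$
A real scalar series $b$ is *normalized* if $b_0=1$.

## 3. Concurrent Learning

The plant is
$$y_t=\sum_{i=1}^NA_iy_{t-i}+u_t+w_t,\qquad y_t=0\ \ (t<0),\tag{1}$$
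where $y_t,u_t,w_t\in\mathbb R^m$. The following assumptions hold throughout.

**(A1)** The input $u_t$ is a measurable function of $y_0,\dots,y_{t-1}$, of the recorded data, and of a random seed independent of the plant and the noise. The controller knows $m$, $N$ and $k$.

**(A2)** The recorded data consist of $A_1,\dots,A_h$. This is everything that experiments from rest over the times $0,\dots,h$ could reveal. The case $h=0$ means that there is no record.

**(A3)** $N\to\infty$, $\log m=o(\ell)$ and $\log(h+1)=(a+o(1))\ell$ for a fixed $a\in[0,1)$. The scale $k\ge1$ may depend on $N$ arbitrarily.

**Definition 1.** In the *Gaussian model*, the entries of the $A_i$ are $\mathcal N(0,k^2/m)$, the entries of the $w_t$ are $\mathcal N(0,1/m)$, and all are independent. In the *bounded model*, $\|A_i\|\le k$ and $|w_t|\le1$.

The information collected in closed loop is described by the $\mathbb R^{1+m}$-valued series
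$$X=(1,x),\qquad x=k\zeta^{h+1}y.\tag{2}$$
For any series $X$ with $X_0=(1,0)$, define
$$\sigma_t(X)=\min_{\beta\text{ normalized}}\|\beta X\|_t,\qquad D_n(X)=\prod_{t=0}^{n-1}\sigma_t(X).\tag{3}$$
Then $1\le\sigma_t\le\|X\|_t$, and multiplying $X$ by a normalized series leaves $\sigma_t$ unchanged.

Let $\phi_t=(X_t,X_{t-1},\dots,X_0,0,\dots)$. The number $\sigma_t$ is the distance from $\phi_t$ to the span of $\phi_0,\dots,\phi_{t-1}$. Thus $D_n$ is the volume of the parallelepiped spanned by $\phi_0,\dots,\phi_{n-1}$. By reversal of coordinates, it is also the volume of the one spanned by $[\zeta X]_n,\dots,[\zeta^nX]_n$.

**Lemma 1.** *In the Gaussian model, let $t\le N$. Given the seed, the record and the past outputs, $y_t$ is Gaussian with covariance $\sigma_t(X)^2I/m$.*

*Proof.* Fix a channel. Let $\xi_i\in\mathbb R^{1+m}$ consist of its entry of $w_i$ and its row of $A_{h+1+i}/k$. Independent dummy matrices are used beyond lag $N$; they multiply zeros when $t\le N$. The entries of $\xi=(\xi_0,\dots,\xi_N)$ are independent $\mathcal N(0,1/m)$.

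Up to known terms, the output of this channel at time $t$ is $\langle\xi,\phi_t\rangle$, and $\phi_t$ is determined by the past. By induction, given the past, the vectors $\xi$ of the $m$ channels are independent Gaussians. Each has covariance $1/m$ times the orthogonal projector onto $\{\phi_0,\dots,\phi_{t-1}\}^\perp$. The claim follows. ∎

For $n>h$, put $n'=n-h$. Integrals in $dx$ are over $(x_{h+1},\dots,x_n)\in\mathbb R^{mn'}$, with $x_0=\dots=x_h=0$ and $X=(1,x)$.

**Lemma 2.** *If $q\ge2m$ and $\Gamma\ge1$, then*
$$\int_{\sigma_n\le\Gamma}D_n^{-(m+1)}\,dx\le\Gamma^{2q}(4\pi/q)^{mn'/2}.$$

*Proof.* Fix $x_1,\dots,x_{t-1}$. Let $K$ be the Gram matrix of $[\zeta^jX]_{t-1}$, $1\le j<t$, and let $M=[x_{t-1},\dots,x_1]$. Expanding (3) about the minimizer for time $t-1$ gives, for some $\bar x_t$ independent of $x_t$,
$$\begin{aligned}\sigma_t^2&=\sigma_{t-1}^2+\min_c\big(c^TKc+|x_t-\bar x_t+Mc|^2\big)\\&=\sigma_{t-1}^2+\big|(I+MK^{-1}M^T)^{-1/2}(x_t-\bar x_t)\big|^2.\end{aligned}$$

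Here $\det K=D_{t-1}^2$. The matrix $K+M^TM$ is the Gram matrix of $[\zeta^jX]_t$, $1\le j<t$. These vectors are orthogonal to the unit vector $[\zeta^tX]_t$, so its determinant is $D_t^2$. Hence $\det(I+MK^{-1}M^T)=\sigma_{t-1}^2$.

An affine substitution $x_t\mapsto\gamma_t$ therefore gives
$$\sigma_t^2=\sigma_{t-1}^2(1+|\gamma_t|^2),\qquad dx_t=\sigma_{t-1}^{m+1}\,d\gamma_t.$$
Since $\sigma_0=\dots=\sigma_h=1$, the integral equals the volume of the set where $\prod_{t=h+1}^n(1+|\gamma_t|^2)\le\Gamma^2$. This is at most
$$\Gamma^{2q}\Big(\int_{\mathbb R^m}(1+|\gamma|^2)^{-q}d\gamma\Big)^{n'}.$$
The last integral equals $\pi^{m/2}\exp(-\int_{q-m/2}^q\psi)$, where $\psi$ is the digamma function. Since $\psi(s)\ge\log(s/2)$ for $s\ge1$, it is at most $(4\pi/q)^{m/2}$. ∎

**Remark 1.** The controller chooses the conditional mean of $y_t$ freely, and so influences all later variances. Only an upper bound on the density of $y$ is used below. This is why all probing strategies are covered at once.

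## 4. Lower Bound on the Learning Transient

Two effects are established in this section. The amplit of the signal must exceed its typical prediction error by a factor of about $k^m$. After a delay, that amplitude becomes a prediction error itself.

### 4.1 Volume Analysis

**Lemma 3.** *Consider the Gaussian model with $h<n\le N$. Fix a normalized series $\omega$ and numbers $R,\Gamma\ge1$, $\lambda>0$, $q\ge2m$. For every controller, the event*
$$\mathcal A=\{\|X\|_n\le\Gamma,\ \ \|\omega X\|_n\le R,\ \ D_n\ge\lambda^n\}$$
*satisfies*
$$\Pr(\mathcal A)\le\Gamma^{mh}(R/\lambda)^{mn}\Big(\frac e{k^2n'}\Big)^{mn'/2},\tag{4}$$
$$\Pr(\mathcal A)\le\Gamma^{mh}(2\Gamma)^{2q}\Big(2^{m+4}\sqrt n\,\frac R\lambda\Big)^n\Big(\frac{2m}{k^2q}\Big)^{mn'/2}.\tag{5}$$

*Proof.* By Lemma 1, the density of $(x_{h+1},\dots,x_n)=k(y_0,\dots,y_{n'-1})$ is at most $(m/2\pi k^2)^{mn'/2}D_{n'}^{-m}$. On $\mathcal A$, $D_{n'}\ge\Gamma^{-h}D_n$. Thus
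$$\Pr(\mathcal A)\le\Big(\frac m{2\pi k^2}\Big)^{mn'/2}\Gamma^{mh}\int_{\mathcal A}D_n^{-m}\,dx.\tag{6}$$
The map $x\mapsto[\omega x]_n$ is triangular with unit diagonal. Hence $\mathcal A$ has volume at most $V_{mn'}R^{mn'}$, which proves (4).

To prove (5), the constant first component of $X$ is perturbed. Let
$$\mathcal S(X)=\Big\{[\zeta\,\eta^TX]_n:\ \eta\in\mathbb R^{1+m}[\zeta],\ \deg\eta<n,\ \|\eta\|_{n-1}\le\tfrac1{2\sqrt n}\Big\}.$$
An element $s\in\mathcal S(X)$ has $s_0=0$ and $s_{t+1}=\langle\eta,\phi_t\rangle$. So $\mathcal S(X)$ is an ellipsoid in $\mathbb R^n$, with
$$\operatorname{vol}\mathcal S(X)=V_n(2\sqrt n)^{-n}D_n(X).\tag{7}$$

For $X\in\mathcal A$ and $s\in\mathcal S(X)$, put
$$\tilde X=(1+s,x),\qquad x'=[x/(1+s)]_n,\qquad X'=(1,x').$$
Since $|\eta|_1\le1/2$, every scalar series $\beta$ satisfies
$$\tfrac12\|\beta X\|_t\le\|\beta\tilde X\|_t\le2\|\beta X\|_t\qquad(t\le n).$$
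Also $\tilde X=(1+s)X'$ through degree $n$. It follows that
$$2^{-n}D_n(X)\le D_n(X')\le2^nD_n(X),\qquad\sigma_n(X')\le2\Gamma,\qquad\|(1+s)\omega X'\|_n\le2R.\tag{8}$$

Now fix $x'$ and consider the values of $s$ that can occur with it. The affine map $s\mapsto[(1+s)\omega X']_n$ multiplies $n$-dimensional volume by $D_n(\omega X')=D_n(X')\ge(\lambda/2)^n$. By (8), these values of $s$ therefore fill a volume of at most $V_n(4R/\lambda)^n$.

For fixed $s$, the substitution $x\mapsto x'$ has Jacobian one. Using (7), (8) and Fubini's theorem,
$$\begin{aligned}\int_{\mathcal A}D_n^{-m}dx&=\frac{(2\sqrt n)^n}{V_n}\int_{\mathcal A}\int_{\mathcal S(X)}D_n(X)^{-(m+1)}\,ds\,dx\\&\le\Big(2^{m+4}\sqrt n\,\frac R\lambda\Big)^n\int_{\sigma_n(X')\le2\Gamma}D_n(X')^{-(m+1)}\,dx'.\end{aligned}$$
Lemma 2 and (6) give (5). ∎

**Remark 2.** The ratio $R/\lambda$ enters (4) with power $mn$, but it enters (5) only with power $n$. Thus (4) forces an amplitude ratio of about $k$, while (5) forces one of about $k^m$.

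### 4.2 Transient Analysis

A large signal confined to a narrow band need not cause large prediction errors. The filter $\omega$ removes such signals, and the next lemma shows that few filters are needed. It uses only Jensen's inequality, Poisson integrals and outer functions [16].

**Lemma 4.** *Let $\mu,\theta>0$ and $\Gamma>1$. There is a family of at most*
$$(2+\theta^{-1}\log\Gamma)^{\lceil2\pi\log\Gamma/(\mu\theta)\rceil}$$
*pairs $(\omega,R_0)$, with $\omega$ normalized and $R_0\ge1$, having the following property. For every real polynomial $X=(1,x)$ with $x_0=0$ and $|X|_1\le\Gamma$, some pair satisfies*
$$\|\omega X\|_n\le e^{2\mu n}R_0\quad\text{for all }n,\qquad R_0\le2e^{2\theta}\sigma_t(X)\quad\text{for all }t\ge\mu^{-1}\log\Gamma.$$

*Proof.* On the unit disc, $\log|X|$ is subharmonic with values in $[0,\log\Gamma]$. Let $P$ be the harmonic function on $|\zeta|<e^{-\mu}$ with boundary values $\log|X|$. Then $\log|X|\le P\le\log\Gamma$.

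Let $\beta$ be a minimizer in (3), of degree at most $t$. The first component of $\beta X$ is $\beta$, so $\|\beta\|_t\le\sigma_t$. The full $\ell^2$ norm of $\beta X$ is therefore at most $\Gamma\sigma_t$. If $\mu t\ge\log\Gamma$, the mean of $|\beta X|^2$ on $|\zeta|=e^{-\mu}$ is at most
$$\sigma_t^2+e^{-2\mu t}\Gamma^2\sigma_t^2\le2\sigma_t^2.$$
The mean of $\log|\beta|$ on that circle is nonnegative, since $\beta_0=1$. Consequently
$$P(0)\le\log(2\sigma_t).\tag{9}$$

The function $\varphi\mapsto P(e^{-2\mu+i\varphi})$ is even. By the interior gradient estimate for $P(e^z)$ on $\operatorname{Re}z<-\mu$, its Lipschitz constant is at most $2\log\Gamma/\mu$. Divide $[0,\pi]$ into $\lceil2\pi\log\Gamma/(\mu\theta)\rceil$ equal intervals. On each, round the maximum up to a multiple of $\theta$, and extend evenly. The resulting step function $\tilde P$ satisfies $P\le\tilde P\le P+2\theta$ on the circle $|\zeta|=e^{-2\mu}$. The number of possible step functions is at most the stated bound.

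Let $\Phi$ be the outer function on $|\zeta|<e^{-2\mu}$ with boundary modulus $e^{\tilde P}$ and $\Phi(0)>0$. Its coefficients are real. Take $R_0=\Phi(0)$ and $\omega=R_0/\Phi$. Then $|\omega X|\le R_0$ on that disc, which gives the first inequality by Parseval's identity. The second follows from $0\le\log R_0\le P(0)+2\theta$ and (9). ∎

**Theorem 1.** *Suppose that (A1)–(A3) hold in the Gaussian model, and let $\varepsilon_0>0$. With probability tending to one, uniformly over all controllers,*
$$\max_{t\le N}|y_t|\ge(kN^{1/8})^{(1-a-\varepsilon_0)\,m\log N/\log\log N}.$$

*Proof.* Truncate $X$ at degree $N$ and fix $0<\varepsilon<(1-a)/2$. Set
$$W=m\log(kN),\qquad\Gamma=e^{W\ell},\qquad\theta=W/\log\ell,\qquad L=\ell\log\ell,\qquad\varepsilon'=\varepsilon^2/16.$$
If $|X|_1>\Gamma$, then $\max_t|y_t|\ge(\Gamma-1)/(kN)$, which is more than required. It remains to treat the event $|X|_1\le\Gamma$.

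*One time scale.* Let $N^{a+\varepsilon}\le n\le N$ and $q=\lceil n/\ell^2\rceil$. By (A3), $q\ge2m$. Moreover, each of
$$mh\log\Gamma,\qquad q\log(2\Gamma),\qquad mn\log(2m\ell)$$
is $o(nW)$. Use (4) when $m=1$ and (5) when $m\ge2$. In both cases,
$$\frac1n\log\Pr(\mathcal A)\le\log\frac R\lambda-m\log(kn^{1/4})+o(W).\tag{10}$$

Apply Lemma 4 with $\mu=\theta/n$. Since $W\ge\ell$, the family has $\exp(O(n\log^3\ell))=e^{o(nW)}$ members. For each member, use (10) with
$$R=e^{2\theta}R_0,\qquad\lambda=Re^{\varepsilon'W}(kn^{1/4})^{-m}.$$
By a union bound over the members and over $n$, with probability tending to one none of these events $\mathcal A$ occurs.

On that event, the pair supplied by Lemma 4 must satisfy $D_n<\lambda^n$. For $Ln\le t\le N$ one has $\mu t\ge\log\Gamma$, and therefore
$$\log\sigma_t\ge\frac1n\sum_{s<n}\log\sigma_s+m\log(kn^{1/4})-\varepsilon'W-4\theta-\log2.\tag{11}$$

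*Iteration.* Put $\tau_0=(a+2\varepsilon)\ell$ and $G(\tau)=m(\log k+\tau/4)$. Note that $G(\tau)\ge\varepsilon W/4$ for $\tau\ge\tau_0$. If $\tau_0<\log t\le\ell$, take $n=\lfloor t/L\rfloor$ in (11). For large $N$ this gives
$$\log\sigma_t\ge\frac1n\sum_{s<n}\log\sigma_s+(1-\varepsilon/2)\,G(\log t).\tag{12}$$

Define the convex function $F$ by $F(\tau)=0$ for $\tau\le\tau_0$ and
$$F(\tau)=\frac{1-\varepsilon}{\log L}\int_{\tau_0}^\tau G\qquad(\tau>\tau_0).$$
It is shown by induction that $\log\sigma_t\ge F(\log t)$ for $1\le t\le N$. This is clear when $\log t\le\tau_0$. Otherwise, the mean of $\log(t/\max\{s,1\})$ over $0\le s<n$ is at most $\log L+3$. By the induction hypothesis and convexity, the average in (12) is at least
$$F(\log t)-(1-\varepsilon)\Big(1+\frac3{\log L}\Big)G(\log t).$$
For large $N$, (12) now completes the induction.

Consequently,
$$\log\sigma_N\ge F(\ell)\ge(1-\varepsilon)(1-a-2\varepsilon)\,\frac{m\ell}{\log L}\log(kN^{1/8}).$$
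Finally, $\log L\sim\log\ell$ and $\sigma_N\le1+k\sqrt N\max_{t\le N}|y_t|$. The theorem follows by taking $\varepsilon$ small. ∎

## 5. Adaptive Predictive Control Scheme

Write $A=\sum_iA_i\zeta^i$ and $z=y-u=Ay+w$. Before time $t$, the controller holds a normalized polynomial $b$ and a vector polynomial $v$, both of degree less than $t$, such that
$$y=bv\quad\text{through degree }t-1.\tag{13}$$
The product $bv$ is the planned output trajectory. With a probing signal $d_t$, the input is
$$u_t=(bv)_t+\sum_{i=1}^t(1/b)_i\,z_{t-i}+d_t.\tag{14}$$
Since $A$ has no constant term, (1), (13) and (14) give $y_t=(bv)_t+d_t+g_t$, where
$$g_t=(z/b)_t=(Av)_t+(w/b)_t,\qquad|g_t|\le k|v|_1+\big|[1/b]_t\big|_1\tag{15}$$
in the bounded model.

The unknown coefficients thus act only on $v$. The scheme keeps $v$ from growing by moving each prediction error into $b$. For a scalar polynomial $\delta$ with $\delta_0=0$, the *transfer by $\delta$* at time $t$ is
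$$(b,v)\ \mapsto\ \big([b/(1-\delta)]_t,\ [(1-\delta)v]_t\big).$$
It preserves $bv$ through degree $t$. Eventually $1/b$ amplifies the noise too much, and a new stage is started.

Set $t_0=0$ and, for $j\ge1$,
$$Z=kN^{12},\qquad r=\lceil\ell/(\log\ell)^2\rceil,\qquad t_j=\max\{m,h+1\}\,r^{j-1},\qquad S_j=Z^{3mr+m(j-1)}.$$
Let $J$ be the first index with $t_J\ge m(N+1)$. For large $N$,
$$2\le J=(1-a+o(1))\,\ell/\log\ell,\qquad8^J\le N,\qquad2t_J\le N^3,\qquad r\ge4.\tag{16}$$

**Start-up.** For $t<m$, apply $u_t=S_1Z^te_t$. For $m\le t<t_1$, apply $u_t=-\sum_{i\le h}A_iy_{t-i}$, so that $y_t=w_t$.

**Stages.** Stage $j<J$ occupies $t_j\le t<t_{j+1}$. Stage $J$ occupies the $m(N+1)$ steps beginning at $t_J$. Stage $j$ starts with $b=1$, $v=[y]_{t_j-1}$ and $p=t_{j-1}$.

The probing signal is zero except as follows. For $j<J$, $d_{t_j}=Z^mv_p$. In stage $J$, $d_{s_i}=S_JZ^{m+i}e_i$ at the times $s_i=t_J+i(N+1)$, $0\le i<m$.

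At each time $t$ of a stage, four steps are performed.

1. Apply (14) and measure $y_t$.
2. Add $(d_t+g_t)\zeta^t$ to $v$, so that $y=bv$ through degree $t$.
3. If $j<J$ and $t=t_j$, transfer by $Z^m\zeta^{t-p}$.
4. Solve $\sum_{i<m}\alpha_iv_{p+i}=g_t$, and transfer by $\delta=\sum_{i<m}\alpha_i\zeta^{t-p-i}$.

**Regulation.** After stage $J$, determine $\hat A=\sum_{l=1}^N\hat A_l\zeta^l$ from the linear equations
$$(\hat Av)_{s_i+l}=(z/b)_{s_i+l},\qquad1\le l\le N,\quad0\le i<m.\tag{17}$$
For each $i$, the pair $(b,v)$ in (17) is the one held after time $s_i+N$. From then on, apply $u_t=-\sum_l\hat A_ly_{t-l}$.

### 5.1 Stability Analysis

The bounded model is assumed, and $N$ is large. In stage $j$, write $S=S_j$ and $\nu=8^j\le N$.

**Lemma 5.** *The steps of stages $1,\dots,J-1$ are well defined. At the start of every stage $j\le J$,*
$$\big|[v]_{p+i}\big|_1\le\nu SZ^{\min\{i,m-1\}}\qquad(i\ge-1),\tag{18}$$
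$$|v_{p+i}-SZ^ie_i|\le jN^{-3}SZ^i\qquad(0\le i<m).\tag{19}$$

*Proof.* For $t<m$, $|y_t-S_1Z^te_t|\le k\sum_{s<t}|y_s|+1$. Induction on $t$ gives (18) and (19) for $j=1$.

Suppose that they hold for some $j<J$. It is shown by induction on time that, throughout stage $j$:

- (18) holds with $3\nu$ in place of $\nu$;
- (19) holds with $jN^{-3}+N^{-4}$ in place of $jN^{-3}$;
- $|[1/b]_t|_1\le S$ for $t<t_{j+1}$.

Call the stage *long* if $t_j\ge2(p+m)$. Otherwise $j=1$, $p=0$ and $m\le t_1<2m$, and the stage is called *short*.

*The coefficients $\alpha_i$.* The matrix with columns $v_{p+i}/(SZ^i)$ is within $1/2$ of the identity. Hence step 4 is well defined. By (15), $|g_t|\le4k\nu SZ^{m-1}$, so
$$|\alpha_i|\le\frac{2|g_t|}{SZ^i}\le N^{-10}Z^{m-i}.\tag{20}$$

*The polynomial $v$.* Step 3 removes $d_t\zeta^t$ from $v$ and subtracts $Z^m\zeta^{t-p}[v]_{p-1}$. The latter has norm at most $\nu SZ^{m-1}$, and it vanishes in a short stage. Step 4 removes $g_t\zeta^t$ and subtracts
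$$\rho=\sum_{i<m}\alpha_i\zeta^{t-p-i}[v]_{p+i-1},\qquad|\rho|_1\le3N^{-9}\nu SZ^{m-1}.\tag{21}$$
There are at most $N^3$ steps, so $|v|_1\le3\nu SZ^{m-1}$ throughout.

In a long stage, all these corrections have order greater than $p+m-1$, so $[v]_{p+m-1}$ is unchanged. In a short stage, for $s<m\le t$,
$$|\rho_s|\le\sum_{i<m}N^{-10}Z^{m-i}\cdot3\nu SZ^{s-t+i}\le3N^{-8}SZ^s.$$
Summing over time proves the first two assertions.

*The polynomial $b$.* Put $\tau=t_j-p$. Step 3 gives $b=1+Z^m\zeta^\tau$, because $2\tau>t_j$. Write thereafter
$$b=1+Z^m\zeta^\tau+c.$$
The norm $|f|_*=\sum_s|f_s|Z^{-s}$ is submultiplicative, and (20) gives $|\delta|_*\le N^{-9}Z^{m+p-t}$.

In a long stage, $b-1$ has order greater than $p+m-1$, while $\delta$ has order at least $t-p-m+1>p+m-1$. Both $(b-1)\delta$ and $\delta^2$ then vanish through degree $t$, so step 4 simply adds $\delta$ to $b$. In a short stage it adds $[b\delta/(1-\delta)]_t$.

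In either case, the increment has degree at most $t-p$ and $*$-norm at most $6N^{-9}Z^{m+p-t}$. In the short case this uses $|b|_*\le3$, which is maintained by the resulting bounds
$$|c|_*\le12N^{-9}Z^{m-\tau},\qquad|c|_1\le6N^{-6}Z^m.\tag{22}$$

In a long stage, $b-1$ has order at least $t_j/2$, and $|b-1|_1\le2Z^m$. The geometric series for $1/b$ gives, for $t<rt_j$,
$$\big|[1/b]_t\big|_1\le2(2Z^m)^{2r}\le S.$$
In a short stage, $|b-1|_*\le2$, so $\sum_{s\ge1}|b_s|(4Z)^{-s}\le1/2$. Hence, for $t<2mr$,
$$\big|[1/b]_t\big|_1\le2(4Z)^{2mr}\le S.$$
This completes the induction on time.

*The next stage.* Let $(b,v)$ be the final pair of stage $j$, and recall that $S_{j+1}=Z^mS$. For $0\le l<m$,
$$y_{t_j+l}=Z^mv_{p+l}+v_{t_j+l}+\sum_sc_sv_{p+l+\tau-s}.$$
In the sum, the terms with $s\le\tau$ contribute at most $3\nu SZ^{l+\tau}|c|_*$. The others contribute at most $3\nu SZ^l|c|_1$. By (22),
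$$|y_{t_j+l}-Z^mv_{p+l}|\le2N^{-4}S_{j+1}Z^l.$$
This proves (19) for $j+1$. Together with
$$\big|[y]_{t_j-1}\big|_1\le\nu S_{j+1}/Z,\qquad\big|[y]_{t_{j+1}-1}\big|_1\le|b|_1|v|_1\le6\nu S_{j+1}Z^{m-1},$$
it also proves (18) with $8\nu$ in place of $\nu$. ∎

**Theorem 2.** *Suppose that (A1)–(A3) hold. For large $N$, the scheme above is well defined for every plant and noise in the bounded model. Uniformly over that model,*
$$\sup_{t\ge0}\big(|y_t|+|u_t|\big)\le(kN^{12})^{(1-a+o(1))\,m\log N/\log\log N},\qquad\limsup_{t\to\infty}|y_t|\le2.$$

*Proof.* Stage $J$ is long. As in Lemma 5, $[v]_{p+m-1}$ is unchanged during it, and step 4 adds $\delta$ to $b$. Put $Q_i=SZ^{m+i}$. It is claimed that, after each time $t\in[s_i,s_i+N]$,
$$|v-Q_i\zeta^{s_i}e_i|_1\le N^{-5}Q_i,\qquad|b-1|_1\le Z^{2m}.\tag{23}$$

Argue by induction on time. Since $b-1$ has order at least $t_J/2$ and $t<2t_J$, the second bound gives $|[1/b]_t|_1\le2Z^{8m}\le S$. Just before time $s_i$, $|v|_1\le\nu Q_i/Z$. By (15), $|g_t|\le3kQ_i$ for $s_i\le t\le s_i+N$, so $|\alpha_l|\le6kQ_i/(SZ^l)$. The corrections therefore satisfy
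$$|\rho|_1\le6mk\nu Q_i/Z\le6N^{-10}Q_i,\qquad|\delta|_1\le6mkZ^{2m-1}.$$
Summing over time proves (23).

Let $\hat A$ solve (17), and let $E=\max_l\|\hat A_l-A_l\|$. Since $z/b=Av+w/b$ through degree $s_i+N$, (23) implies
$$Q_i\,|(\hat A_l-A_l)e_i|\le N^{-5}Q_iE+S.$$
Hence $E\le\sqrt m\,(N^{-5}E+Z^{-m})$, and so $E\le1/(2N)$. The same estimate without the term $S$ shows that the homogeneous system has only the zero solution. Thus the square system (17) is uniquely solvable.

Up to the end of stage $J$, (23) gives $|y_t|\le|b|_1|v|_1\le S_JZ^{4m}$. Afterwards,
$$|y_t|\le\tfrac12\max_{1\le l\le N}|y_{t-l}|+1.$$
So the same bound persists, and $\limsup_t|y_t|\le2$. By (1),
$$|y_t|+|u_t|\le S_JZ^{4m+1}\le Z^{m(J+3r+4)}.$$
The conclusion follows from (16) and $r=o(\ell/\log\ell)$. ∎

## 6. The Transient Law and Examples

Fix a horizon $T$ with $N\le T\le e^N$. Let $\mathcal P_{\rm G}$ be the infimum, over all controllers, of the median of $\max_{t\le T}|y_t|$ in the Gaussian model. Let $\mathcal P_{\rm B}$ be the infimum, over deterministic controllers, of the worst-case value of $\sup_t|y_t|$ in the bounded model.

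**Theorem 3.** *Under (A1)–(A3),*
$$(1-o(1))\log(kN^{1/8})\ \le\ \frac{\log\mathcal P_{\rm G}}{(1-a)\,m\log N/\log\log N}\ \le\ (1+o(1))\log(kN^{13}).$$
*If also $\log k/\log N\to\infty$, then*
$$\log\mathcal P_{\rm G}\ \sim\ \log\mathcal P_{\rm B}\ \sim\ (1-a)\,m\log k\,\frac{\log N}{\log\log N}.$$

*Proof.* The first inequality is Theorem 1. By the chi-square tail bound, with probability tending to one, $\|A_i\|\le kN$ for all $i$ and $|w_t|\le N$ for all $t\le T$. After the signals are divided by $N$, the Gaussian model with scale $k$ therefore lies in the bounded model with scale $kN$, up to time $T$. Theorem 2 gives the second inequality and the upper bound on $\mathcal P_{\rm B}$.

For $k\ge N$, the same scaling turns a controller for the bounded model with scale $k$ into one for the Gaussian model with scale $k/N$. Theorem 1 then gives the lower bound on $\mathcal P_{\rm B}$. ∎

### 6.1 Example 1

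Take $k=1$ and no record. Then
$$\mathcal P_{\rm G}=N^{\Theta(m\log N/\log\log N)}.$$
In state-space form, with state $(y_{t-1},\dots,y_{t-N})$, this plant is easy to control once it is known. The feedback $u_t=-\sum_iA_iy_{t-i}$ clears the noise-free state in $N$ steps. With probability tending to one, the system matrices and the Riccati solution for identity weights have norm at most $\kappa=N^5$.

Nevertheless, every randomized controller reaches a peak of $\kappa^{\Omega(m\log\kappa/\log\log\kappa)}$ with probability tending to one. Thus a transient polynomial in the state dimension and these norms is impossible, even with one input and Gaussian noise.

### 6.2 Example 2

Suppose that $\log k/\log N\to\infty$, and that arbitrarily many noise-free experiments of length $\sqrt N$ have been recorded from rest. Then $a=1/2$, and the record reduces the logarithm of the optimal peak by one half, to leading order. Since Theorem 1 covers every causal law, optimizing the model jointly with the input cannot extract more from this record.

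## 7. Conclusion

The transient cost of learning while controlling has been determined for autoregressive plants with identity input gain and $m=N^{o(1)}$ channels. In the Gaussian model, its logarithm has order $(1-a)\,m\log(kN)\log N/\log\log N$. For superpolynomial $k$ the leading constant is exact, and neither randomization nor knowledge of the prior improves on the deterministic worst-case value.

The scheme of Section 5 shows that this value is attainable; its signal range is too large for practical use. The leading constant for $k$ polynomial in $N$ is not determined here, nor is the law when $m$ is comparable to $N$ or the input gain is unknown.

## References

[1] O. M. Anubi. Concurrent learning adaptive model predictive control with pseudospectral implementation. arXiv:1501.07641, 2015.

[2] K. J. Åström and B. Wittenmark. On self tuning regulators. *Automatica*, 9, 1973.

[3] H.-F. Chen, P. R. Kumar, and J. H. van Schuppen. On Kalman filtering for conditionally Gaussian systems with random matrices. *Systems & Control Letters*, 13, 1989.

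[4] X. Chen, U. Ghai, E. Hazan, and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.

[5] X. Chen and E. Hazan. Black-box control for linear dynamical systems. *Conference on Learning Theory*, 2021.

[6] G. Chowdhary and E. Johnson. Concurrent learning for convergence in adaptive control without persistency of excitation. *IEEE Conference on Decision and Control*, 2010.

[7] A. A. Feldbaum. Dual control theory I. *Avtomatika i Telemekhanika*, 21, 1960.

[8] L. Guo. On critical stability of discrete-time adaptive nonlinear control. *IEEE Transactions on Automatic Control*, 42, 1997.

[9] L. Guo and H.-F. Chen. The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers. *IEEE Transactions on Automatic Control*, 36, 1991.

[10] M. Heymann. Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Transactions on Automatic Control*, 13, 1968.

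[11] D. Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.

[12] T. Kailath and A. H. Sayed. Displacement structure: Theory and applications. *SIAM Review*, 37, 1995.

[13] J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.

[14] A. Megretski and A. Rantzer. Lower and upper bounds for optimal L2 gain nonlinear robust control of first order linear system. Technical Report 41, Institut Mittag-Leffler, 2002/2003.

[15] A. Rantzer. Minimax optimal dual control: The single input case. arXiv:2604.18550, 2026.

[16] W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.

[17] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas. Learning to control linear systems can be hard. *Conference on Learning Theory*, 2022.

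[18] Z. Zhang, Y. Nakahira, and G. Qu. Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise. arXiv:2406.00234, 2024.
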